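# PERSONALIZED FEDERATED LEARNING OVER TIME-VARYING DIGRAPHS: OPTIMAL ACCELERATION WITH ONE BIT PER COORDINATE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study Moreau-envelope personalized learning with $N$ nodes, $n$ parameters and condition number $\kappa$. The guarantee for Q-pFedMe needs a static digraph and order $\kappa\log(1/\varepsilon)$ exact averaging phases, and it leaves errors due to heterogeneity and quantization. We give an algorithm for arbitrary time-varying digraphs of dynamic diameter $D$, with no knowledge of out-degrees. It converges linearly to the exact solution when the local solver is refined geometrically. With messages of $n$ bits and $n\ge\sqrt\kappa$, it reaches relative accuracy $\varepsilon$ in an expected
$$O\Big(D\big[\sqrt\kappa+\operatorname{polylog}(N)\,(1+N/n)\big]\log(1/\varepsilon)\Big)$$
communication steps. The first term has an absolute constant and matches the lower bound for zero-respecting methods on static graphs with unlimited messages. The cost of a network-wide average is added to $\sqrt\kappa$ instead of multiplying it, and a term $DN/n$ is necessary for every algorithm. For non-convex losses we obtain an $O(1/R)$ rate after $R$ iterations, with no heterogeneity floor.

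## 1 INTRODUCTION

In personalized federated learning, each node fits its own model while staying near a shared reference model. T. Dinh et al. (2020) express this through Moreau envelopes. On a peer-to-peer network, the reference model must be learned over links that may be narrow, one-directional and unreliable.

Our starting point is Q-pFedMe (Anonymous, 2027), which alternates local envelope steps with finite-time quantized averaging. Its main theorem gives unaccelerated linear convergence to a neighborhood of the optimum. Its bound on the length of one averaging phase grows as $1/\Delta$, where $\Delta$ is the quantization level. Time-varying networks are left open there. Wu et al. (2026) accelerate a related scheme on static digraphs, but retain a quantization residual and do not bound the averaging time.

Optimal rates are known with real-valued messages. They are $\sqrt\kappa\log(1/\varepsilon)$ rounds for personalized learning with a server (Hanzely et al., 2020) and $D\sqrt\kappa\log(1/\varepsilon)$ steps on static graphs (Scaman et al., 2017). Guarantees on time-varying digraphs (Nedić et al., 2017; Liang et al., 2026) involve mixing constants that can be exponentially small in $N$.

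Faster averaging alone does not close this gap. With $W$-bit messages, one exact average can require $\Omega(DN/W)$ steps (Theorem 4). A guarantee that charges one worst-case average to each accelerated iteration is therefore at least of order $D\sqrt\kappa\,(1+N/W)\log(1/\varepsilon)$. We avoid this product.

**Main Contributions.**

- **Algorithmic Design.** ML-pFedMe estimates the gradient on a hierarchy of time scales. Frequent corrections involve few nodes and few bits, while large and precise sums are rare.
- **Convergence Guarantees.** The strongly convex error contracts by a constant factor every $O(\sqrt\kappa)$ iterations, for every personalization parameter (Theorem 1). Heterogeneity creates no floor, also in the non-convex case (Theorem 2).
- **Communication Analysis.** For $W\ge\max\{n,\sqrt\kappa\}$, the cost is $O(D\sqrt\kappa\log(1/\varepsilon))$ plus a term independent of $\kappa$ (Theorem 3 and Corollary 1).
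- **Optimality.** In high dimension, the first term is tight up to a constant among zero-respecting methods. The second is tight up to logarithms among all methods (Theorem 4).

## 2 NOTATIONS AND PRELIMINARIES

Norms are Euclidean, and $O(\cdot)$ hides only absolute constants. We write $\operatorname{avg}_i$ for $\frac1N\sum_{i=1}^N$ and set $\Lambda=\log_2^8(2N)$.

**Network Notations.** In each *step*, every node broadcasts one string of $W\ge2$ bits. An adversary, who may see all states and messages, chooses the digraph along which the strings are delivered. A sender is not told who receives its string. The *dynamic diameter* is at most $D$ if, in every window of $D$ steps, information can be relayed from any node to any other, with waiting allowed. A static digraph of diameter $D$ is a special case.

A *sweep* consists of $2D$ steps. During the first $D$, nodes repeatedly broadcast a summary and merge the summaries they receive. During the last $D$, node 1 floods a string to everyone.

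**Dithered Quantizer.** For $\upsilon$ uniform on $[0,1)$, the variable $\sigma\lfloor a/\sigma+\upsilon\rfloor$ has mean $a$ and variance at most $\sigma^2/4$. It equals zero when $a=0$.

## 3 PROBLEM FORMULATION

Node $i$ has a loss $f_i:\mathbb R^n\to\mathbb R$. For $\lambda>0$, the nodes minimize
$$F(x)=\operatorname{avg}_iF_i(x),\qquad F_i(x)=\min_\theta\Big\{f_i(\theta)+\frac\lambda2\|\theta-x\|^2\Big\}.$$
The inner minimizer $\hat\theta_i(x)$ is the personalized model.

**Operational Assumptions.**

**Assumption 1.** The dynamic diameter is at most $D$.

**Assumption 2.** Nodes have labels $1,\dots,N$. They know $N$, $D$, a common initial point $x^0$ and the algorithm's parameters.

**Assumption 3.** Either (a) every $f_i$ is $\mu$-strongly convex, or (b) every $f_i$ is $L$-smooth, $\lambda>2L$, and $F$ is bounded below.

The algorithm runs in epochs $s=0,1,\dots$. Fix $\delta\ge0$, $\Delta>0$ and $\vartheta\in[1/2,1]$, and put
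$$\delta_s^2=\vartheta^s\delta^2,\qquad \Delta_s^2=\vartheta^s\Delta^2,\qquad \omega=\lambda^2(\delta^2+n\Delta^2),\qquad\omega_s=\vartheta^s\omega.$$

**Assumption 4.** Each call to the local solver in epoch $s$ returns $\tilde\theta_i(x)$ with $\mathbb E\|\tilde\theta_i(x)-\hat\theta_i(x)\|^2\le\delta_s^2$. The error may be biased.

With $\vartheta=1$, Assumption 4 is the estimate through which sampling noise enters the analysis of Q-pFedMe (its Lemma 1). Taking $\vartheta<1$ corresponds to growing mini-batches and tighter inner tolerances. Labels and knowledge of $N$ are not assumed by Q-pFedMe. They are assumed by Liang et al. (2026), whose broadcast model we use.

## 4 PERSONALIZED LEARNING WITH MULTILEVEL QUANTIZED COORDINATION

Write $G_i(x)=\lambda(x-\tilde\theta_i(x))$. All communication goes through the subroutine QEST (Algorithm 2, Appendix A). Given an integer $b$ and vectors $a_i$ held by the nodes, it returns to everyone the same unbiased estimate of $\operatorname{avg}_ia_i$, with relative variance $O(1/b)$. For $b=N$ the output is exactly $\operatorname{avg}_iQ(a_i)$, where $Q(a_i)$ is a rounded vector known to node $i$.

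For an epoch length $T=2^J$, define
$$\pi_\ell=\frac{2^{-\ell}}{(\ell+1)^2}\ \ (1\le\ell\le J),\qquad \pi_0=1-\sum_{\ell=1}^J\pi_\ell,\qquad b_\ell=\frac{64}{\pi_{\ell+1}^2}=4^{\ell+4}(\ell+2)^4\ \ (0\le\ell<J).$$
The weights $\pi_\ell$ decrease, $\sum_{\ell\ge1}\pi_\ell\le1/4$, and $\sum_{\ell\ge0}2^\ell\pi_\ell\le2$.

Under Assumption 3(a), let $\mu_F=\lambda\mu/(\lambda+\mu)$, $\kappa=\lambda/\mu_F$ and $\tau=1/(2\sqrt\kappa)$. Let $T$ be the least power of two with $T\ge64\sqrt\kappa$.

**Algorithm 1 (ML-pFedMe).** Start with private memories $u_i=0$ and their public average $\bar u=0$. Epoch $s$ proceeds as follows.

1. Run QEST with $b=N$ on $a_i=G_i(x^s)-u_i$. Node $i$ adds $Q(a_i)$ to $u_i$, and everyone adds the output to $\bar u$. Set $h_{i,J}=u_i$, and set $w_\ell=c_\ell=x^s$ for $0\le\ell\le J$.
2. For $t=0,\dots,T-1$:
   - (a) Set $\bar w=\sum_\ell\pi_\ell w_\ell$, $\bar c=\sum_\ell\pi_\ell c_\ell$ and $x_t=(1-\tau)\bar w+\tau\bar c$. Put $v_0=x_t$ and $v_\ell=w_\ell$ for $\ell\ge1$.
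   - (b) For every $\ell<J$ with $2^\ell\mid t$, node $i$ stores $h_{i,\ell}=G_i(v_\ell)$. Then, for each such $\ell$, let $d_\ell$ be the output of QEST with $b=b_\ell$ on $a_i=h_{i,\ell}-h_{i,\ell+1}$. Set $g_t=\bar u+\sum_{\ell<J}d_\ell$.
   - (c) Set $z_t=\dfrac{\mu_Fx_t+2\lambda\tau\bar c-g_t}{\mu_F+2\lambda\tau}$ and $y_t=(1-\tau)\bar w+\tau z_t$.
   - (d) For every $\ell\le J$ with $2^\ell\mid t+1$, replace $w_\ell$ by the mean of the last $2^\ell$ points $y$, and $c_\ell$ by the mean of the last $2^\ell$ points $z$.
3. Set $x^{s+1}=w_J$.

Every node computes the same values of all variables that carry no node index.

Under Assumption 3(b), run one epoch of length $T=R=2^J\ge2$ from $x_0=x^0$. Keep steps 1 and 2(b), with $v_\ell=x_{2^\ell\lfloor t/2^\ell\rfloor}$, and update $x_{t+1}=x_t-g_t/(2\lambda)$.

**Intuition behind Algorithm 1.** Level $\ell$ is recomputed once in $2^\ell$ iterations. As long as its batch is small relative to $W$, it costs a number of sweeps polynomial in $\ell$. The cost per iteration is then a convergent series. The difficulty is that the error of level $\ell$ persists for $2^\ell$ iterations and becomes correlated with the iterates. The center $c_\ell$ controls that correlation, and the anchor $w_\ell$ controls the size of the error.

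**Comparison with the Literature.** The estimator follows the nested variance reduction of Zhou et al. (2018). Pulling toward an anchor is the negative momentum of Allen-Zhu (2017), used here at every scale. Unbiased rounding with $O(n)$ bits appears in Alistarh et al. (2017). Quantizing against a memory is due to Mishchenko et al. (2019), and was accelerated with a server by Li et al. (2020).

The integer sums inside QEST use coefficient headers from network coding (Haeupler and Karger, 2011), with coefficients chosen greedily as in Jaggi et al. (2005). Liang et al. (2026) also track and correct the weight of each input, over the reals and with $n+N$ numbers per message. We prove the versions of these tools that we need and claim no priority for them individually.

## 5 CONVERGENCE ANALYSIS

**Proposition 1** (T. Dinh et al., 2020, Proposition 1). *Under Assumption 3, $F_i$ is $\lambda$-smooth and $\nabla F_i(x)=\lambda(x-\hat\theta_i(x))$. Under Assumption 3(a), it is also $\mu_F$-strongly convex.*

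**Lemma 1** (Quantized estimation). *Consider a call of QEST in epoch $s$, and condition on everything before it. Let $V=\operatorname{avg}_i\|a_i\|^2$ and $r=\min\{b,N\}$.*

*(a) The output $d$ does not depend on the digraphs. It has mean $\operatorname{avg}_ia_i$ and*
$$\mathbb E\|d-\operatorname{avg}_ia_i\|^2\le\frac2b\,(V+n\lambda^2\Delta_s^2).$$

*(b) If $b=N$, then $\mathbb EQ(a_i)=a_i$ and $\mathbb E\|Q(a_i)-a_i\|^2\le(V+n\lambda^2\Delta_s^2)/16$ for every $i$.*

*(c) The number of sweeps is*
$$O\left(\Big\lceil\frac nW\Big\rceil\Big[\Big(1+\frac rW\Big)\log^5(2b)+2^{-W}\log\Big(2+\frac{N^2V}{\lambda^2\Delta_s^2}\Big)\Big]+\mathbf 1_{b<N}\frac{r\log N}{W}\right).$$

**Theorem 1** (Strongly convex losses). *Let Assumptions 1, 2, 3(a) and 4 hold. Let $x^*$ minimize $F$, and put*
$$\Psi_0=F(x^0)-F(x^*)+\frac1{64\lambda}\operatorname{avg}_i\|\nabla F_i(x^*)\|^2.$$
*For every $\lambda>0$, the following hold after $S$ epochs, which take at most $128\sqrt\kappa\,S$ iterations.*

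*(a) **(Reference model)***
$$\mathbb E[F(x^S)-F(x^*)]\le4^{-S}\Psi_0+\vartheta^S\,\frac{8\lambda^2(\delta^2+n\Delta^2)}{\mu_F}.\tag{1}$$

*(b) **(Personalized models)** For every node $i$,*
$$\mathbb E\|\tilde\theta_i(x^S)-\hat\theta_i(x^*)\|^2\le2\delta_S^2+\frac4{\mu_F}\mathbb E[F(x^S)-F(x^*)].$$

**Theorem 2** (Smooth non-convex losses). *Let Assumptions 1, 2, 3(b) and 4 hold, and put $\Phi_0=4\lambda(F(x^0)-\inf F)+\operatorname{avg}_i\|\nabla F_i(x^0)\|^2$. Then*
$$\frac1R\sum_{t<R}\mathbb E\|\nabla F(x_t)\|^2\le\frac{\Phi_0}R+3\lambda^2(\delta^2+n\Delta^2).$$

To count steps, we ask that a typical floating-point exponent fit into one message:
$$W\ge\log_2\log_2\Big(2NT+n+\frac{Z+\delta^2}{\Delta^2}\Big).\tag{2}$$
Here $Z=\Psi_0/\lambda$ for Theorem 1 and $Z=\Phi_0/\lambda^2$ for Theorem 2. The condition does not involve the number of epochs.

**Theorem 3** (Communication steps). *In either setting, under (2), the expected number of steps in each epoch is*
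$$O\left(D\Big\lceil\frac nW\Big\rceil\Big[T\Big(1+\frac{\Lambda\sqrt N}W\Big)+\Lambda\Big(1+\frac NW\Big)\Big]\right).$$

**Corollary 1.** *In Theorem 1 take $\vartheta=1/2$, and let $W\ge\max\{n,\sqrt\kappa\}$ satisfy (2). For every $\varepsilon\le1/2$, the expected gap is at most $\varepsilon(\Psi_0+8\omega/\mu_F)$ after an expected*
$$O\Big(D\big[\sqrt\kappa+\Lambda^2(1+N/W)\big]\log(1/\varepsilon)\Big)\tag{3}$$
*steps.*

*Proof.* Take $S=\lceil\log_2(1/\varepsilon)\rceil$ and use $\sqrt\kappa\,\Lambda\sqrt N/W\le\sqrt\kappa\,(1+\Lambda^2N/W^2)\le\sqrt\kappa+\Lambda^2N/W$. ∎

For the lower bounds, let $x^0=0$. A node *knows* a coordinate once that coordinate is nonzero in a gradient or proximal point of its own loss, or once it hears from a node that knows it. An algorithm is *zero-respecting* if each node's queries and outputs are supported on coordinates it knows. Algorithm 1 with an exact local solver is zero-respecting, because its rounding preserves zeros.

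**Theorem 4** (Lower bounds). *Let $N\ge3$ and $\kappa\ge4$.*

*(a) There is an instance with $\Psi_0\le\lambda$ on which any output $x$ of a zero-respecting algorithm after $t\le D(n-2)$ steps satisfies*
$$F(x)-F(x^*)\ge\frac{\mu_F}2\exp\Big(-\frac{9(t/D+2)}{\sqrt\kappa}\Big),$$
*even with unlimited messages. If $D\le N/3$, the graph is static and undirected.*

*(b) Let $D\ge2$. Suppose an arbitrary randomized algorithm, on all instances with $\Psi_0\le\mu_F$, gives node 1 a point with gap below $\mu_F/(8N^2)$ within $t$ steps with probability at least $2/3$. Then $t\ge\lfloor D/2\rfloor(N-15)/(10W)$.*

**Novelty of the Analysis.** The contribution is the combination of (1) and (3). It rests on a single potential argument in which the batch size and precision of level $\ell$ depend on $\ell$ alone. This is why no factor $\log N$, $\log n$, $\log\kappa$ or $\log(1/\Delta)$ multiplies $D\sqrt\kappa$ or the number of bits per coordinate.

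**Comparison of Convergence Guarantees.** Theorem 1 of Anonymous (2027) requires
$$\frac2{2+\mu_F}\le\tilde\eta\le\frac1{6\lambda(1+128\kappa/\beta)},$$
where $\tilde\eta$ is its effective step size and $\beta\ge1$. Since $\mu_F\le\lambda$, this interval is empty unless $\lambda<2/11$. When it is nonempty, the transient decays no faster than $e^{-R/(24\kappa)}$ over $R$ rounds. The residual is at least $(16\lambda^2\delta^2+96\lambda n\Delta^2)/\mu_F$, plus a heterogeneity term. Thus (1) has a smaller residual already for $\vartheta=1$, and none for $\vartheta<1$.

The accelerated bounds of Kovalev et al. (2021) and Dvinskikh et al. (2026) for changing networks use real-valued messages and gossip operators that preserve the average. Bound (3) needs neither. As an example, take $n=W=\sqrt N$ and $\kappa=N$. Then (3) is $D\sqrt N$ up to logarithms, whereas charging one exact average to each accelerated iteration gives at least $DN$.

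**Remark 1.** By Markov's inequality, Theorem 4 extends to expected gaps and expected times, with different constants. Suppose $\varepsilon\le c(N\kappa)^{-2}$ for a small constant $c$, and $W\ge n\ge\sqrt\kappa\log(1/\varepsilon)$. For $D\ge2$, zero-respecting methods then need $\Omega(D\sqrt\kappa\log(1/\varepsilon)+DN/W)$ steps. In this regime (3) is optimal up to a constant when $\sqrt\kappa\ge\Lambda^2(1+N/W)$, and up to a factor $O(\Lambda^2\log(1/\varepsilon))$ otherwise.

## 6 CONCLUSION

**Conclusion.** For sufficiently ill-conditioned problems in high dimension, one-bit-per-coordinate broadcasts over adversarial digraphs achieve the same order of worst-case time as unlimited messages over static graphs. Neither heterogeneity nor quantization forces an error floor.

**Limitations.** The results concern a new algorithm and do not sharpen the analysis of Q-pFedMe itself. Node 1 coordinates, although it has the same message budget as the others, and node crashes are not handled. Local arithmetic is exact. We have not optimized the constants, the powers of $\log N$ or the local sample complexity, and we report no experiments. We do not show that Theorem 3 is tight when $W<\max\{n,\sqrt\kappa\}$.

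## A DETAILS OF ALGORITHM 2 (QEST)

### A.1 Exact integer sums

**Lemma 2.** *Let $P_1,\dots,P_r\in(\mathbb Z/2^k)^n$, with $r<2^k$. Each $P_j$ is held by a node that knows the index $j$. A deterministic protocol gives $\sum_jP_j$ to all nodes in $O(k^5\lceil n/W\rceil\lceil r/W\rceil)$ sweeps.*

*Proof.* If $W<2k^2$, flood the vectors one at a time. This takes $r\lceil nk/W\rceil\le2k^3(r/W)\lceil n/W\rceil$ sweeps.

Otherwise, divide both the items and the coordinates into groups of size at most $\lfloor W/(2k^2)\rfloor$. This gives $O(k^4\lceil n/W\rceil\lceil r/W\rceil)$ subproblems, and we solve each in $5k$ sweeps. Consider one with $H$ items and $n'$ coordinates. Let $P$ be its $H\times n'$ matrix, and let $m=\lfloor\log_2H\rfloor+1\le k$. All arithmetic is modulo $2^k$.

*Invariant.* The nodes share a row vector $\Sigma$ and weights $\rho_j$, initially $0$ and $1$, such that
$$\Sigma+\sum_j\rho_jP_j=\sum_jP_j.\tag{4}$$

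*Packets.* A packet is a pair $(C,Y)$, with $C$ of size $m\times H$ and $Y=C\operatorname{diag}(\rho)P$. It occupies $mk(H+n')\le W$ bits. Item $j$ is *visible* if column $j$ of $C$ has an odd entry. Each node begins a sweep with the packet in which the first row of $C$ is the indicator of its own items and the other rows are zero.

*Merging.* Given $(C,Y)$ and $(C',Y')$, regard their columns modulo 2 as elements $\bar C_j,\bar C'_j$ of the field $\mathbb F_{2^m}$. If $j$ is visible in either packet, at most one field element $\alpha$ satisfies $\bar C_j+\alpha\bar C'_j=0$. Since $2^m>H$, some $\alpha$ avoids all these equations. Let $A$ be the $0/1$ matrix of multiplication by $\alpha$. Then $(C+AC',Y+AY')$ is a packet whose visible set is the union of the two visible sets. By Assumption 1, after $D$ steps every item is visible at node 1.

*Correction.* Let $|\rho|_2=2^{-\nu}$ if $\rho\neq0$ and $2^\nu$ is the largest power of two dividing $\rho$, and let $|0|_2=0$. For uniform $v\in\{0,1\}^m$, each entry of $\gamma=v^\top C$ is odd with probability $1/2$. Node 1 can therefore find, by enumeration, a $v$ with
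$$\sum_{j:\,\gamma_j\text{ odd}}|\rho_j|_2\ge\frac12\sum_j|\rho_j|_2.$$
It floods $\gamma$ and $v^\top Y$. Everyone sets $\Sigma\leftarrow\Sigma+v^\top Y$ and $\rho_j\leftarrow(1-\gamma_j)\rho_j$, which preserves (4).

No $|\rho_j|_2$ increases, and those with odd $\gamma_j$ at least halve. So each sweep multiplies $\sum_j|\rho_j|_2$ by at most $3/4$. After $5k$ sweeps this sum is below $2^k4^{-k}$. A nonzero residue has $|\rho|_2\ge2^{1-k}$, so every $\rho_j$ is zero and $\Sigma$ is the required sum. ∎

### A.2 The estimator

**Algorithm 2 (QEST).** The inputs are $b$ and $a_1,\dots,a_N$. Let $r=\min\{b,N\}$ and $M=9b$. All random choices are fresh and independent.

1. If $b<N$, node 1 draws $r$ labels uniformly with replacement and floods the list. Otherwise the list is $1,\dots,N$. Call the listed vectors $a^{(1)},\dots,a^{(r)}$.
2. Split the coordinates into $O(\lceil n/W\rceil)$ blocks of size at most $W/2$. For a block of size $n'$, with all vectors restricted to it:
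   - (a) Find by max-consensus the least integer $E\ge0$ such that $\sigma=2^E\lambda\Delta_s$ satisfies $n'\sigma^2\ge r\max_j\|a^{(j)}\|^2$.
   - (b) For each coordinate $p$, find by max-consensus the least integer $e_p\ge0$ with $\max_j|a^{(j)}_p|\le2^{e_p}\sigma$.
3. The holder of item $j$ rounds coordinate $p$ with the dithered quantizer of step $2^{e_p}\sigma/M$. This defines $Q(a^{(j)})$, whose entries are the steps times integers in $[-M,M]$.
4. Sum these integers by Lemma 2, using the least $k$ with $2^k>2rM$. Output $d=\frac1r\sum_jQ(a^{(j)})$.

### A.3 Proof of Lemma 1

The modulus is large enough to determine the signed sums. The maxima and sums are exact, so the output does not depend on the digraphs.

Fix a block. If $e_p\ge1$, minimality gives $4^{e_p-1}\sigma^2<\sum_j|a_p^{(j)}|^2$. Hence
$$\sum_pe_p\le\sum_{p:\,e_p\ge1}4^{e_p-1}\le n',\qquad\sum_p4^{e_p}\le5n'.\tag{5}$$
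The rounding variance of one item on this block is therefore at most $5n'\sigma^2/(4M^2)$. Minimality of $E$ gives $n'\sigma^2\le n'\lambda^2\Delta_s^2+4r\sum_j\|a^{(j)}\|^2$.

Now sum over blocks, and let $\hat V=\frac1r\sum_j\|a^{(j)}\|^2$ for the full vectors. Given the list,
$$\mathbb E\|Q(a^{(j)})-a^{(j)}\|^2\le\frac{5(n\lambda^2\Delta_s^2+4r^2\hat V)}{324\,b^2}\le\frac{r^2}{16b^2}(\hat V+n\lambda^2\Delta_s^2).$$
This proves (b).

The rounding errors are independent and centered given the list, and $\mathbb E\hat V=V$. They contribute at most $(V+n\lambda^2\Delta_s^2)/(16b)$ to the variance of $d$. Sampling contributes at most $V/b$ if $b<N$, and nothing otherwise. This proves (a).

For (c), step 1 takes $O(1+r\log N/W)$ sweeps when $b<N$. In step 2(a), one sweep finds $\min\{E,2^W-1\}$. On saturation, the nodes subtract $2^W-1$ from their values, truncate at zero and repeat. This takes at most $1+E/(2^W-1)$ sweeps, and
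$$E\le1+\tfrac12\log_2\big(1+N^2V/(\lambda^2\Delta_s^2)\big).$$
By (5), the unary code of $(e_p)$ has at most $2n'\le W$ bits. The same holds for every partial coordinatewise maximum, so step 2(b) takes one sweep per block. Step 4 is covered by Lemma 2 with $k=O(\log 2b)$. ∎

## B THEORY

### B.1 Additional notations

Fix an epoch. A *level-$\ell$ block* is a run of $2^\ell$ iterations starting at a multiple of $2^\ell$. The vectors $h_{i,\ell}$, $h_{i,\ell+1}$, $d_\ell$ and $c_\ell$ are constant on it. Define
$$\eta_\ell=d_\ell-\operatorname{avg}_i(h_{i,\ell}-h_{i,\ell+1}),\qquad\xi_t=\operatorname{avg}_ih_{i,0}-\nabla F(x_t).$$
Since $\bar u=\operatorname{avg}_ih_{i,J}$, the levels telescope:
$$g_t-\nabla F(x_t)=\xi_t+\sum_{\ell<J}\eta_\ell,\qquad\mathbb E\|\xi_t\|^2\le\lambda^2\delta_s^2.\tag{6}$$
By Lemma 1, each $\eta_\ell$ is centered given everything before the call that produced it. All variables have finite second moments, by induction.

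Let $V_\ell=\operatorname{avg}_i\|h_{i,\ell}-h_{i,\ell+1}\|^2$, and let
$$U=\operatorname{avg}_i\mathbb E\|h_{i,J}-\nabla F_i(x^s)\|^2.$$
For $\ell<J$, Assumption 4 gives $\mathbb E\|h_{i,\ell}-\nabla F_i(v_\ell)\|^2\le\lambda^2\delta_s^2$. Throughout the epoch, $v_J=x^s$.

### B.2 Proof of Theorem 1

Write $\varphi=F-F(x^*)$, $\varphi_s=\mathbb E\varphi(x^s)$ and $B(v,x)=F(v)-F(x)-\langle\nabla F(x),v-x\rangle$. Averaging the standard inequality for smooth convex functions gives
$$\operatorname{avg}_i\|\nabla F_i(v)-\nabla F_i(x)\|^2\le2\lambda B(v,x).\tag{7}$$

**Step 1: one iteration.** Drop the index $t$, and let $l(v)=F(x)+\langle\nabla F(x),v-x\rangle$. Since $y-x=\tau(z-\bar c)$, smoothness and Jensen's inequality give
$$F(y)\le(1-\tau)\sum_\ell\pi_\ell\big(F(w_\ell)-B(w_\ell,x)\big)+\tau l(z)+\frac{\lambda\tau^2}2\sum_\ell\pi_\ell\|z-c_\ell\|^2.$$
The point $z$ minimizes the $(\mu_F+2\lambda\tau)$-strongly convex function
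$$\langle g,\cdot\rangle+\frac{\mu_F}2\|\cdot-x\|^2+\lambda\tau\sum_\ell\pi_\ell\|\cdot-c_\ell\|^2.$$
Comparing its values at $z$ and $x^*$ yields
$$\langle g,z-x^*\rangle\le\frac{\mu_F}2\big(\|x-x^*\|^2-\|z-x^*\|^2\big)+\lambda\tau\sum_\ell\pi_\ell\big(\|c_\ell-x^*\|^2-\|z-x^*\|^2-\|z-c_\ell\|^2\big).$$
We also have $l(z)=l(x^*)+\langle\nabla F(x),z-x^*\rangle$ and $l(x^*)+\frac{\mu_F}2\|x-x^*\|^2\le F(x^*)$. Put
$$A=(1-\tau)\sum_\ell\pi_\ell\varphi(w_\ell)+\lambda\tau^2\sum_\ell\pi_\ell\big(\|c_\ell-x^*\|^2-\|z-x^*\|^2\big),$$
and $B_\ell=B(v_\ell,x)$, so that $B_0=0$. Using $\tau\le1/2$ and $B(w_0,x)\ge0$, we obtain
$$\varphi(y)\le A-\frac12\sum_{\ell\ge1}\pi_\ell B_\ell-\frac{\lambda\tau^2}2\sum_\ell\pi_\ell\|z-c_\ell\|^2-\frac{\tau\mu_F}2\|z-x^*\|^2-\tau\langle g-\nabla F(x),z-x^*\rangle.\tag{8}$$

**Step 2: the errors.** The center $c_\ell$ was fixed before $\eta_\ell$ was drawn, so $\mathbb E\langle\eta_\ell,c_\ell-x^*\rangle=0$. Young's inequality then gives
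$$-\tau\mathbb E\langle\eta_\ell,z-x^*\rangle\le\frac{\lambda\tau^2\pi_\ell}2\mathbb E\|z-c_\ell\|^2+\frac{\mathbb E\|\eta_\ell\|^2}{2\lambda\pi_\ell},$$
$$-\tau\mathbb E\langle\xi,z-x^*\rangle\le\frac{\tau\mu_F}2\mathbb E\|z-x^*\|^2+\frac{\tau\omega_s}{2\mu_F}.$$
The first terms on the right cancel against (8).

Split $h_{i,\ell}-h_{i,\ell+1}$ into four differences, passing through $\nabla F_i(v_\ell)$, $\nabla F_i(x)$ and $\nabla F_i(v_{\ell+1})$. This is a pathwise identity, valid at every iteration of the block. By (7),
$$\mathbb EV_\ell+n\lambda^2\Delta_s^2\le8\lambda\,\mathbb E(B_\ell+B_{\ell+1})+8\omega_s+4U\,\mathbf 1_{\ell=J-1}.\tag{9}$$
Apply Lemma 1(a), take full expectations, and use $8/(b_\ell\pi_\ell)\le\pi_{\ell+1}/8$ and $\pi_J\le1/T$. This gives
$$\sum_{\ell<J}\frac{\mathbb E\|\eta_\ell\|^2}{2\lambda\pi_\ell}\le\frac14\sum_{\ell\ge1}\pi_\ell\mathbb EB_\ell+\frac{\omega_s}{32\lambda}+\frac U{16\lambda T}.$$
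Since $1/\lambda\le2\tau/\mu_F$, relations (6) and (8) imply
$$\mathbb E\varphi(y)+\frac14\sum_{\ell\ge1}\pi_\ell\mathbb EB_\ell\le\mathbb EA+\frac U{16\lambda T}+\frac{\tau\omega_s}{\mu_F}.\tag{10}$$

**Step 3: one epoch.** On the first level-$\ell$ block, $w_\ell=c_\ell=x^s$. On each later block they are the means of $y$ and $z$ over the preceding block. Writing $w_{\ell,t},c_{\ell,t}$ for the values used at iteration $t$, convexity and nonnegativity give
$$\sum_t\varphi(w_{\ell,t})\le2^\ell\varphi(x^s)+\sum_t\varphi(y_t),\qquad\sum_t\|c_{\ell,t}-x^*\|^2\le2^\ell\|x^s-x^*\|^2+\sum_t\|z_t-x^*\|^2.$$
Sum (10) over $t$. Use $\sum_\ell2^\ell\pi_\ell\le2$ and $\lambda\tau^2\|x^s-x^*\|^2\le\varphi(x^s)/2$ to get
$$\tau\sum_t\mathbb E\varphi(y_t)+\frac14\sum_t\sum_{\ell\ge1}\pi_\ell\mathbb EB_{\ell,t}\le3\varphi_s+\frac U{16\lambda}+\frac{T\tau\omega_s}{\mu_F}.\tag{11}$$
The point $x^{s+1}$ is the mean of the $y_t$, and $T\tau\ge32$. Hence
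$$\varphi_{s+1}\le\frac3{32}\varphi_s+\frac U{512\lambda}+\frac{\omega_s}{\mu_F}.\tag{12}$$

**Step 4: the memory.** Let $H_s=\operatorname{avg}_i\mathbb E\|u_i-\nabla F_i(x^*)\|^2$ just before epoch $s$. By (7) with $x=x^*$, the inputs of step 1 of Algorithm 1 satisfy
$$\operatorname{avg}_i\mathbb E\|a_i\|^2\le3(\lambda^2\delta_s^2+2\lambda\varphi_s+H_s).\tag{13}$$
The new $u_i$ equals $G_i(x^s)$ plus a conditionally centered rounding error. By Lemma 1(b), that error has mean square at most $\frac3{16}(\omega_s+2\lambda\varphi_s+H_s)$. Also, $\operatorname{avg}_i\mathbb E\|G_i(x^s)-\nabla F_i(x^*)\|^2\le2\lambda^2\delta_s^2+4\lambda\varphi_s$. Therefore
$$\max\{U,H_{s+1}\}\le3\omega_s+5\lambda\varphi_s+\tfrac3{16}H_s.\tag{14}$$

**Step 5: completing the proof.** Put $\Psi_s=\varphi_s+H_s/(64\lambda)$, which agrees with the definition of $\Psi_0$. By (12) and (14),
$$\Psi_{s+1}\le\frac{93}{512}\varphi_s+\frac{27}{8192}\frac{H_s}\lambda+\frac{2\omega_s}{\mu_F}\le\frac14\Psi_s+\frac{2\omega_s}{\mu_F}.$$
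Since $\vartheta\ge1/2$, induction gives
$$\Psi_s\le4^{-s}\Psi_0+8\omega_s/\mu_F,\tag{15}$$
which proves (a). Part (b) follows from Assumption 4, the nonexpansiveness of the proximal map $\hat\theta_i$, and $\|x-x^*\|^2\le2\varphi(x)/\mu_F$. ∎

### B.3 Proof of Theorem 2

Let $K=\sum_{t<R}\mathbb E\|x_{t+1}-x_t\|^2$ and $\Gamma=\operatorname{avg}_i\|\nabla F_i(x^0)\|^2$. Lemma 1(b) gives $U\le2\omega+\Gamma/8$. Smoothness gives
$$\mathbb EV_\ell+n\lambda^2\Delta^2\le3\lambda^2\mathbb E\|v_\ell-v_{\ell+1}\|^2+6\omega+3U\,\mathbf 1_{\ell=J-1}.\tag{16}$$
On the first half of a level-$(\ell+1)$ block, $v_\ell=v_{\ell+1}$. On the second half, their difference is the sum of the $2^\ell$ increments of the first half. By Cauchy–Schwarz, $\sum_t\mathbb E\|v_\ell-v_{\ell+1}\|^2\le4^\ell K$.

At a fixed iteration, the $\eta_\ell$ come from distinct calls, each centered given the earlier ones. They are therefore orthogonal in $L^2$. By (6), (16) and Lemma 1(a),
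$$\sum_t\mathbb E\|g_t-\nabla F(x_t)\|^2\le2R\omega+\sum_{\ell<J}\frac{12}{b_\ell}\big(4^\ell\lambda^2K+2R\omega\big)+\frac{12RU}{b_{J-1}}\le\lambda^2K+3R\omega+\Gamma.$$
The last step uses $\sum_\ell12\cdot4^\ell/b_\ell\le1/100$ and $12R/b_{J-1}\le1/100$.

Smoothness and $g_t=2\lambda(x_t-x_{t+1})$ imply
$$4\lambda\big(F(x_{t+1})-F(x_t)\big)\le-\|\nabla F(x_t)\|^2-2\lambda^2\|x_{t+1}-x_t\|^2+\|g_t-\nabla F(x_t)\|^2.$$
Summing over $t$ gives
$$\sum_t\mathbb E\|\nabla F(x_t)\|^2+\lambda^2K\le\Phi_0+3R\omega,\tag{17}$$
which proves the theorem. ∎

### B.4 Proof of Theorem 3

We first bound the exponent term in Lemma 1(c). In the strongly convex case, $\pi_J^{-1}$ and $\kappa$ are $T^{O(1)}$. So (9), (11) and (13)–(15) show that every call in epoch $s$ has
$$\mathbb EV\le T^{O(1)}\vartheta^s(\lambda\Psi_0+\omega).$$
In the non-convex case, (16) and (17) give $\mathbb EV\le T^{O(1)}(\Phi_0+\omega)$. The initial call has $\mathbb EV\le2\Gamma+2\omega$, so it obeys the same bound. In both cases,
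$$\frac{\mathbb EV}{\lambda^2\Delta_s^2}\le T^{O(1)}\Big(n+\frac{Z+\delta^2}{\Delta^2}\Big).$$
By Jensen's inequality and (2), the exponent term has expectation $O(1)$.

The call in step 1 therefore costs $O(\lceil n/W\rceil\Lambda(1+N/W))$ sweeps in expectation. Level $\ell$ is called $T2^{-\ell}$ times, and $\log(2b_\ell)=O(\ell+1)$. With $r_\ell=\min\{b_\ell,N\}$, the levels together cost at most a constant times
$$T\Big\lceil\frac nW\Big\rceil\sum_{\ell<J}2^{-\ell}\Big[(\ell+1)^5+\frac{r_\ell}W\big((\ell+1)^5+\mathbf 1_{b_\ell<N}\log N\big)\Big].$$
The first part of the sum is $O(1)$. For the second part, consider two ranges.

- For $\ell\le\log_2N$, use $r_\ell\le\sqrt{Nb_\ell}=16\cdot2^\ell(\ell+2)^2\sqrt N$. These levels contribute $O(\Lambda\sqrt N/W)$.
- For $\ell>\log_2N$, we have $b_\ell>N$ and $r_\ell=N$. These levels contribute $O(\log^5(2N)/W)$.

Each sweep takes $2D$ steps, which completes the proof. ∎

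### B.5 Proof of Theorem 4

**Part (a).** We transfer the split quadratic chain of Arjevani and Shamir (2015) and Scaman et al. (2017) to Moreau envelopes. In this part, subscripts on $x$ denote coordinates.

Take two disjoint groups of $\lfloor N/3\rfloor$ nodes. If $D\le N/3$, place them in layers $0$ and $D$ of a graph with $D+1$ nonempty layers, joining nodes in equal or adjacent layers. Otherwise, use the complete graph at steps divisible by $D$ and the empty graph at other steps.

Let $\gamma=\lambda\lfloor N/3\rfloor/(4N)\in[\lambda/20,\lambda/12]$, and let $q\in(0,1)$ solve $\gamma(1-q)^2=\mu_Fq$. Define
$$\psi_0=(1-x_1)^2,\qquad\psi_j=(x_j-x_{j+1})^2\ \ (0<j<n),\qquad\psi_n=(1-q)x_n^2.$$
Every $F_i$ contains the term $\frac{\mu_F}2\|x\|^2$. Nodes of the first group add $\frac\lambda8\sum_{j\text{ even}}\psi_j$, and nodes of the second add $\frac\lambda8\sum_{j\text{ odd}}\psi_j$.

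The Hessian $A_i$ of $F_i$ has spectrum in $[\mu_F,\mu_F+\lambda/2]\subset[\mu_F,\lambda)$. Hence $F_i$ is the envelope of the quadratic $f_i$ defined through conjugates by $f_i^*=F_i^*-\|\cdot\|^2/(2\lambda)$. Its Hessian is $(A_i^{-1}-I/\lambda)^{-1}\succeq\mu I$, and it separates over the same coordinate blocks as $F_i$.

Only coordinate 1 carries a linear term. Coordinate $j+1$ can first become known only at a node that holds $\psi_j$ and knows coordinate $j$. So each new coordinate needs another passage between the groups, and coordinate $p=\lfloor t/D\rfloor+2\le n$ is unknown everywhere after $t$ steps.

We have $F=\frac{\mu_F}2\|x\|^2+\frac\gamma2\sum_j\psi_j$, whose optimality conditions give $x_j^*=q^j$. The gap is thus at least $\frac{\mu_F}2q^{2p}$. The stated bound follows from
$$\ln(1/q)\le(1-q)/\sqrt q=\sqrt{\mu_F/\gamma}\le\sqrt{20/\kappa}.$$
Finally, $\varphi(0)\le\gamma/2$ and $\|\nabla F_i(0)\|\le\lambda/4$, so (7) gives $\Psi_0\le\lambda$.

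**Part (b).** The two-hub construction follows Kuhn and Oshman (2011), and the resulting two-party problem has the cycle promise of Chen et al. (2012). We bound its discrepancy directly.

Let $f_i(\theta)=\frac\mu2\|\theta-y_i\mathbf e_1\|^2$, with $y_i\in\{0,1\}$ and $y_1=y_2=0$. Then $F_i(x)=\frac{\mu_F}2\|x-y_i\mathbf e_1\|^2$ and $\Psi_0\le\mu_F$. A point with gap below $\mu_F/(8N^2)$ lies within $1/(2N)$ of $x^*$, so it determines the parity of $\sum_iy_i$.

Nodes 1 and 2 transmit to everyone. For each $i\ge3$, choose $y_i$ uniformly, and choose its receivers uniformly from $\{1\}$, $\{2\}$ and $\{1,2\}$, all independently. Activate this digraph only at steps divisible by $\lfloor D/2\rfloor$. The dynamic diameter is at most $D$.

For $i\ge3$, give Alice the symbol $y_i$ if node 1 hears $i$, and $*$ otherwise. Give Bob the analogous symbol for node 2. With public coins, each can simulate their own hub and the nodes it hears, provided they exchange the two hub messages at each active step. Including the answer, they communicate $c\le2Wt/\lfloor D/2\rfloor+1$ bits.

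For one index $i$, the matrix of symbol-pair probabilities, signed by $(-1)^{y_i}$ and ordered as $0,1,*$, is $X/6$, where
$$X=\begin{pmatrix}1&0&1\\0&-1&-1\\1&-1&0\end{pmatrix},\qquad X^2=3I-(1,1,-1)^\top(1,1,-1).$$
Thus $X$ has spectral norm $\sqrt3$. Taking tensor powers, every combinatorial rectangle has signed probability at most $(\sqrt3/6)^{N-2}3^{N-2}=(\sqrt3/2)^{N-2}$ in absolute value.

Fix the coins so that the success probability is still at least $2/3$. The protocol partitions the inputs into at most $2^c$ rectangles with constant answer, so $1/3\le2^c(\sqrt3/2)^{N-2}$. Hence $c\ge N\log_2(2/\sqrt3)-2\ge N/5-2$, and the bound on $t$ follows. ∎
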